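# Avoiding Mode Interpolation Does Not Require Noise: Sharp Hallucination Rates Under a Learned Score

Claude

*Autonomous unpublished manuscript*

## Abstract

With the same learned score, DDPM places fewer samples between modes than DDIM. This is usually credited to its noise. We prove that, for denoisers of finite resolution, noise neither causes the gap nor is needed to close it. For a general family of samplers, in any dimension and with any number of modes, we determine the unconditional hallucination probability up to constant factors, under a generic transversality condition. It is a power of the mode width $\sigma$ times a power of $\log(1/\sigma)$, and both exponents depend only on the drift. Among marginal-preserving samplers in this family, DDIM has the worst power. We find the best power that a deterministic one can reach, and show that adding a momentum variable removes this limit. The resulting ODE preserves the marginals under the exact score, and under the learned score it beats DDPM by any prescribed power of $\sigma$.

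## 1 Introduction

Diffusion models trained on separated modes generate some samples in the gaps between them. Aithal et al. (2024) named this failure *mode interpolation* and traced it to the smoothness of the learned score. Its frequency depends strongly on the sampler. On a 25-mode Gaussian mixture, Ashiq et al. (2026) measure a rate of 7.8% for DDIM (Song et al., 2021) and 0.5% for DDPM (Ho et al., 2020), with one and the same network.

Ashiq et al. also propose a mechanism. A DDIM trajectory that comes close to the saddle between two modes can stay there until sampling ends, whereas noise dislodges a DDPM trajectory. Their theorems are conditional on starting near the saddle. The main ones use the exact score, for which the two samplers have the same output law. They leave open a full account under score error, and they call for flow-based models that avoid the saddle region. These two problems lead to our question:

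<p align="center"><i>What determines the hallucination rate under a learned score, and must a good sampler be stochastic?</i></p>

A linear example shows why conditioning can mislead. Let $dx=\lambda x\,du+e^{-u}dW$ with $\lambda>0$. For each noise path, the initial points with $|x_U|\le1$ form an interval of length $2e^{-\lambda U}$. Noise moves this interval without shortening it, so it frees some trajectories and traps others. Only $\lambda$ affects the length, and DDPM has twice the drift of DDIM.

We show that this remains true for nonlinear dynamics with many saddles. The difficulty is that a trajectory can linger at several saddles in turn, while the noise is far larger than the set of trapped initial points. Our contributions are as follows.

1. **A sharp rate.** We compute the hallucination probability up to constants. Changing the noise at fixed drift affects only the constants (Theorem 4.3).
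2. **DDIM is extremal.** It has the smallest exponent among marginal-preserving samplers, whether stochastic or deterministic (Theorem 4.5).
3. **Deterministic samplers can beat DDPM.** A marginal-preserving momentum ODE exceeds any prescribed exponent, without retraining and without transversality (Theorem 5.1).
4. **The limit of deterministic sampling.** Without auxiliary variables, the optimal deterministic exponent is the smallest Laplacian at a local minimum of the learned landscape (Theorem 5.2).

## 2 Problem Setting

**Notation:** $B(x,r)$ is an open ball and $S^\delta$ is the open $\delta$-neighborhood of $S$. The symbol $\nabla$ denotes a gradient or Jacobian, and $C^k$ norms are suprema over the whole space. For a matrix field, $(\operatorname{div}\Omega)_i=\sum_j\partial_j\Omega_{ij}$. We write $a\asymp b$ if $cb\le a\le Cb$. Positive constants $c,C$ may depend on the dimension, the network and the sampler, but never on $\sigma$.

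**Diffusion Models:** Let $\nu=\sum_i\pi_i\delta_{\mu_i}$ on $\mathbb R^d$ and $p_s=\nu*\mathcal N(0,s^2I)$. The target is $p_\sigma$. We use the rescaled coordinates of Ashiq et al., in which the modes do not move, with units chosen so that sampling starts at $s=1$. Time is
$$u=\log(1/s)\in[0,U],\qquad U=\log(1/\sigma).$$
The rescaled score is $v^*_u(y)=s^2\nabla\log p_s(y)=m^*_s(y)-y$, where $m_s^*$ is the posterior mean of the mode. We write the learned score in the same way, as $v_u(y)=m_s(y)-y$.

**Samplers:** We first identify the drifts that use one score evaluation at the current point and preserve the marginals.

**Proposition 2.1 (Marginal-Preserving Drifts).** *Let $D\succeq0$ be a constant matrix and let $F_u(y,v)$ be smooth. The densities $p_s$ solve the Fokker–Planck equation of $dY=F_u(Y,v_u^*(Y))\,du+s\sqrt{2D}\,dW$ for every finitely supported $\nu$ if and only if*
$$F_u(y,v)=(I+D+\Omega_u(y))v+s^2\operatorname{div}\Omega_u(y)$$
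*for an antisymmetric matrix field $\Omega_u$.*

This is a version of the recipe of Ma et al. (2015); see Appendix B.1. We take $\Omega$ to be smooth, independent of $u$, and constant outside a compact set. To separate noise from drift, we allow an arbitrary constant noise matrix $\Sigma$:
$$dY_u=\big[(I+D+\Omega(Y_u))\,v_u(Y_u)+s^2\operatorname{div}\Omega(Y_u)\big]du+s\Sigma\,dW_u. \tag{1}$$
The initial law is $\mathcal N(0,I)$ or $p_1$. We call (1) *exact* if $\Sigma=\sqrt{2D}$. DDIM is the exact sampler with $D=\Omega=0$, and DDPM is the one with $D=I$ and $\Omega=0$. The deterministic exact samplers are those with $D=0$.

**Hallucinations:** Fix a Borel set $G$ of valid outputs, such as a union of small balls around the modes. The hallucination rate is $P(\sigma)=\mathbb P(Y_U\notin G)$. Proposition 5.3 treats balls that shrink with $\sigma$.

## 3 Related Work

**Hallucinations in Diffusion Models:** The closest work is Ashiq et al. (2026), from whom we take the focus on saddles and the time change. Their results on inexact scores are local and do not give unconditional rates. Scarvelis et al. (2023) and Chen (2025) study interpolation caused by score smoothing. Salmona et al. (2022) and Bhosale et al. (2026) obtain lower bounds on off-mode mass or density from Lipschitz constants. Karras et al. (2022), Cao et al. (2023) and Xu et al. (2023) describe how stochastic samplers correct earlier errors. We instead prove matching upper and lower bounds for a fixed network and then optimize over samplers.

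**Marginal-Preserving Dynamics:** Antisymmetric drifts are classical in MCMC (Hwang et al., 1993; Ma et al., 2015). The same freedom in diffusion models is known (Horvat & Pfister, 2024; Obzherin & Khrulkov, 2026), as is the use of momentum (Dockhorn et al., 2022; Chen et al., 2023). Antisymmetric drift increases the unstable eigenvalue at an index-one saddle (see Lee & Seo, 2022), and momentum speeds up escape from saddles in optimization (O'Neill & Wright, 2019). What we add is the effect of these devices on hallucination rates, including the optimal exponent.

**Escape Rates:** Unstable eigenvalues govern escape from hyperbolic sets (Bowen & Ruelle, 1975; Kifer, 1981). Dang & Rivière (2019) give correlation asymptotics for autonomous Morse–Smale gradient flows under a linearization hypothesis. We need estimates that survive time dependence and noise. Our main tool, Lemma A.4, combines the dual form of transversality (Mañé, 1977), the deformation method of Moser (1965), and the decay of inverses of banded matrices (Demko et al., 1984).

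## 4 Hallucination Rates Under a Learned Score

We make two assumptions. The first says that the network cannot sharpen indefinitely as the noise level falls.

**Assumption 4.1 (Finite Resolution).** *The maps $m_s$, $s\in[0,1]$, are uniformly bounded in $C^2$, and they and their first two derivatives are jointly continuous in $(s,y)$. Moreover, $m_0$ is smooth, and $\|m_s-m_0\|_{C^1}\le Ks^\alpha$ for some $K$ and $\alpha\in(0,1]$.*

**Remark:** The exact $m^*_s$ tends to the discontinuous nearest-mode map and violates this assumption. Any fixed network for $m_s$ that is smooth in $(y,s)$, with bounded outputs and derivatives, satisfies it. So does the kernel-smoothed score of Section 6. The score error need not be small.

**Assumption 4.2 (Learned Landscape).** *We have $m_0(y)-y=\nabla\Phi(y)$, where $\Phi$ has nondegenerate critical points and at least two local maxima. The set $G$ contains a neighborhood of each local maximum and misses a neighborhood of every other critical point.*

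Let $\mathcal Z$ be the finite, nonempty set of these other critical points, and put $H_z=\nabla^2\Phi(z)$. The drift of (1) converges to
$$w=(I+D+\Omega)\nabla\Phi.$$
Its sinks are the local maxima of $\Phi$, and its remaining equilibria are the points of $\mathcal Z$. All are hyperbolic (Lemma A.1). Define
$$\chi(z)=\sum_{\lambda\in\operatorname{spec}\nabla w(z)}(\operatorname{Re}\lambda)_+,\qquad \gamma=\min_{z\in\mathcal Z}\chi(z),$$
counting eigenvalues with multiplicity.

A *chain* is a sequence of points of $\mathcal Z$, each joined to the next by a nonconstant orbit of $w$. Let $q\ge1$ be the largest number of minimizers of $\chi$ on one chain, and set
$$E(t)=(1+t)^{q-1}e^{-\gamma t}.$$

We call the sampler *transversal* if all stable and unstable manifolds of $w$ intersect transversally. This is the Morse–Smale condition. It is the same condition for DDIM and DDPM, and it holds for generic $\Phi$ (Smale, 1961; Banyaga & Hurtubise, 2004). For a given $\Phi$, an arbitrarily small change of $\Omega$ makes any sampler transversal (Lemma A.6).

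**Theorem 4.3 (Sharp Hallucination Rate).** *Under Assumptions 4.1 and 4.2, every sampler (1) satisfies $P(\sigma)\ge c\sigma^\gamma$. If it is transversal, then for all $\sigma\in(0,1]$,*
$$P(\sigma)\asymp E(U)=\sigma^{\gamma}\big(1+\log(1/\sigma)\big)^{q-1}. \tag{2}$$
*Neither $\gamma$ nor $q$ depends on the noise matrix $\Sigma$.*

*Proof Sketch:* Fix the noise path. We deform orbits of $w$ into sampler trajectories, and transversality bounds the Jacobian of the deformation uniformly in time. The same device cuts an orbit into separate stays near equilibria, whose volumes multiply. Large noise is too rare to affect the average. The full proof is in Appendix B.2.

**Discussion:** Deleting the noise from DDPM changes its rate by at most a constant factor. So does adding that noise to DDIM. The proof uses $\Phi$ only as a Lyapunov function. It therefore also covers nonconservative networks for which $w$ has hyperbolic equilibria and a strict Lyapunov function.

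Let $\gamma_0$ and $E_0$ denote $\gamma$ and $E$ for DDIM. The next result covers schedules that alternate between DDIM and DDPM.

**Corollary 4.4 (Hybrid Samplers).** *Suppose in addition that DDIM is transversal. The exact sampler with $\Omega=0$ and $D=\eta(u)^2I$ satisfies*
$$P(\sigma)\asymp E_0\Big(\int_0^U(1+\eta(u)^2)\,du\Big),$$
*uniformly over piecewise continuous $\eta$ with a fixed bound.*

Thus the placement of the stochastic steps affects only the constant. When $q=1$, we get $P_{\rm DDPM}\asymp P_{\rm DDIM}^2$. DDPM gains from its doubled drift, and its noise is the term that makes this drift exact. The matrix $\Omega$ changes the drift without requiring such a term, and it never lowers $\gamma$.

**Theorem 4.5 (DDIM Has the Worst Exponent).** *Under Assumption 4.2, every choice of $D$ and $\Omega$ gives $\chi(z)\ge\operatorname{tr}(H_z)_+$ for all $z\in\mathcal Z$, where $(H_z)_+$ is the positive part of $H_z$. Hence $\gamma\ge\gamma_0$. Equality at $z$ requires the positive eigenspace of $H_z$ to be annihilated by $D$ and invariant under $\Omega(z)$.*

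*Proof Sketch:* Compute the trace of $\nabla w(z)$ on its unstable subspace in an $H_z$-orthonormal basis. The antisymmetric term cancels. See Lemma A.1.

## 5 Deterministic Samplers

We now use $\Omega$ to make the saddles more unstable. Introduce an independent variable $\xi_0\sim\mathcal N(0,I_d)$ and solve
$$\dot y=v_u(y)+\omega\xi,\qquad \dot\xi=-\xi+\omega\,v_u(y). \tag{3}$$
The output is $y_U$. This is the deterministic exact sampler for $\nu\otimes\delta_0$ on $\mathbb R^{2d}$ with
$$\Omega=\omega\begin{pmatrix}0&-I\\ I&0\end{pmatrix}.$$
Its right-hand side costs one network evaluation, and $\omega=0$ gives DDIM.

**Theorem 5.1 (Momentum Beats DDPM by Any Power).** *Suppose Assumptions 4.1 and 4.2 hold, and let $\Gamma>0$. For every sufficiently large $\omega$, the sampler (3) satisfies*
$$P(\sigma)\le C\sigma^\Gamma,\qquad\text{whereas}\qquad P_{\rm DDPM}(\sigma)\ge c\sigma^{2\gamma_0}.$$
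*For each such $\omega$ there is $\varepsilon>0$ for which the upper bound survives either or both of the following changes:*

1. *adding to $m_s$ an error $e_s$, continuous in $s$ and not necessarily conservative, with $\sup_s\|e_s\|_{C^1}\le\varepsilon$;*
2. *replacing (3) by its Euler scheme with step $h\le\varepsilon$, where $1/h$ and $U/h$ are integers.*

*Proof Sketch:* The unstable eigenvalues grow linearly in $\omega$, while the divergence does not depend on $\omega$. The flow therefore empties the neighborhoods of saddles faster than it can compress mass into them. See Appendix B.4.

**Remark:** The sampler needs no knowledge of where the saddles are. The step size is independent of $\sigma$, so $O(\log(1/\sigma))$ evaluations suffice.

Without auxiliary variables there is one obstruction. Define
$$\gamma_{\det}=\min\{\Delta\Phi(z): z\text{ is a local minimum of }\Phi\},$$
with $\gamma_{\det}=\infty$ if there is no local minimum.

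**Theorem 5.2 (Optimal Deterministic Exponent).** *Suppose Assumptions 4.1 and 4.2 hold.*

1. *If $\gamma_{\det}<\infty$, every deterministic exact sampler (1) on $\mathbb R^d$ has $P(\sigma)\ge c\sigma^{\gamma_{\det}}$, and one of them has $P(\sigma)\asymp\sigma^{\gamma_{\det}}$.*
2. *If $\gamma_{\det}=\infty$, then for every $\Gamma$ one of them has $P(\sigma)\le C\sigma^\Gamma$.*

*Proof Sketch:* At a local minimum every direction is unstable, so $\chi$ is a trace and $\Omega$ cannot change it. At a saddle, rotating an unstable direction into a stable one makes $\chi$ arbitrarily large. See Appendix B.5.

**Discussion:** In one dimension $\Omega=0$, so DDIM is the only deterministic exact sampler. A reduction to the segment between two modes therefore makes noise look indispensable. The deterministic improvement comes from the directions that this reduction discards. If $m_0$ takes values in a proper affine subspace, then $\Phi$ has no local minimum, and there is no obstruction.

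Finally, we let the tolerance shrink. Write $\operatorname{dist}(y)=\min_i|y-\mu_i|$.

**Proposition 5.3 (Shrinking Tolerances).** *Suppose Assumptions 4.1 and 4.2 hold, the local maxima of $\Phi$ are the modes, and $|m_s-\mu_i|\le Ks^2$ on disjoint balls $B(\mu_i,3r)$. Consider a transversal exact sampler with constant $\Omega$ and $D=\eta^2I$. For $0<\theta<1$,*
$$\mathbb P\big(\operatorname{dist}(Y_U)>\sigma^\theta\big)\asymp E\Big(\big(1-\tfrac{\theta}{1+\eta^2}\big)U\Big)\qquad(\sigma\to0).$$
*If $\eta=0$, there is $L_0$ such that $\mathbb P(\operatorname{dist}(Y_U)>L\sigma)\asymp E(\log L)$, uniformly for $L_0\le L\le r/\sigma$. The ODE (3), with $\omega$ as in Theorem 5.1, satisfies $\mathbb P(\operatorname{dist}(y_U)>\sigma^\theta)\le C\sigma^{(1-\theta)\Gamma}$ without transversality.*

Thus momentum beats DDPM at every tolerance $\sigma^\theta$ with $\theta<1$. At a fixed multiple of $\sigma$, these deterministic samplers keep a power-law tail, and we claim no advantage there. The proof is in Appendix B.6.

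## 6 The Grid Benchmark

We work out the theory on the benchmark of Ashiq et al., with score smoothing as the model of learning. Let $\nu$ be uniform on $\{\ell,2\ell,\dots,5\ell\}^d$. Let $\kappa$ be a smooth even probability density with compact support in $(-\ell/2,\ell/2)$, nonincreasing on $[0,\infty)$. Convolve the exact score with $\kappa^{\otimes d}$. Put
$$\lambda=\ell\kappa(0)-1>0,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Appendix B.7 verifies our assumptions and gives the following rates.

| Sampler | Exact | Deterministic | $P(\sigma)$ |
|---|---|---|---|
| DDIM | yes | yes | $\asymp\sigma^{\lambda}$ |
| DDIM drift with DDPM noise | no | no | $\asymp\sigma^{\lambda}$ |
| DDPM | yes | no | $\asymp\sigma^{2\lambda}$ |
| DDPM drift without noise | no | yes | $\asymp\sigma^{2\lambda}$ |
| $\dot y=(I+\omega J)v_u(y)$, $d=2$ | yes | yes | $\asymp\sigma^{2\lambda}$ |
| Optimal $\Omega$ on $\mathbb R^d$ | yes | yes | $\asymp\sigma^{d\lambda}$ |
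| Momentum ODE, $\omega\ge\omega_0(\Gamma)$ | yes | yes | $O(\sigma^\Gamma)$ |

The fifth row holds for all but countably many $\omega$ with $\omega^2>2\lambda+1$. On the 25-mode grid, multiplying the score by one fixed $2\times2$ matrix therefore gives an exact deterministic sampler with the rate of DDPM.

## 7 Discussion

For a network of finite resolution, the rate of mode interpolation is set by how fast the drift expands volume along unstable directions. DDIM does this most slowly among exact samplers. Adding a Langevin term is one way to speed it up, and adding an antisymmetric term is another, which needs no injected noise.

**Limitations and Future Work:** Our constants are not explicit and depend on the sampler, so the comparisons apply for small $\sigma$. Large $\omega$ requires small steps, and we do not compare samplers at equal cost. We assume finite resolution without deriving it from training. Theorem 5.1 allows only small nonconservative errors, and Assumption 4.2 excludes spurious attractors. We have run no experiments, and the gain on trained image models remains to be measured.

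## Contents of the Appendix

- Appendix A collects the linear algebra and the estimates on volumes of orbits.
- Appendix B proves the results of the main text in order.

## A Helpful Lemmas

Let $\phi_t$ be the flow of $w$, and let $f=\phi_1$. We have $w(x)=-Mx+b(x)$ with $M+M^\top\succ0$ and $\|b\|_{C^2}<\infty$. Also $w\cdot\nabla\Phi\ge|\nabla\Phi|^2$. Hence every forward orbit, and every bounded backward orbit, converges to an equilibrium.

Choose $R$ and $c$ with $\langle w(x),x\rangle\le-2c|x|^2$ for $|x|\ge R/2$, and let $B=\overline{B(0,R)}$. Let $G_0$ be a union of small open ellipsoids around the sinks, with closure in the interior of $G$, on whose boundaries $w$ points inward. Put $Q_0=B\setminus G_0$. For small $\varepsilon$, any map $\tilde f$ with $|\tilde f(x)-f(x)|\le\varepsilon(1+|x|)$ satisfies
$$|\tilde f(x)|\le\max(e^{-c}|x|,R),\qquad \tilde f(G_0)\subset G_0. \tag{4}$$
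Similarly, a map that is this close to $\phi_t$, for some $t\in[0,1]$, sends $G_0$ into $G$.

For maps $\mathbf f=(f_0,\dots,f_{N-1})$ and Borel sets $S=(S_0,\dots,S_N)$, define
$$\operatorname{vol}_{\mathbf f}(S)=\operatorname{Leb}\{x_0:\ x_k\in S_k\text{ for }0\le k\le N\},\qquad x_{k+1}=f_k(x_k).$$
We write $\operatorname{vol}_f$ when every $f_k$ equals $f$, and $S^\delta=(S_0^\delta,\dots,S_N^\delta)$.

**Lemma A.1 (Linearization).** *Let $H$ be symmetric and invertible with $k$ positive eigenvalues, and let $T=(I+D+\Omega)H$, with $D\succeq0$ and $\Omega$ antisymmetric. Then $T$ is hyperbolic, its unstable subspace $E^u$ has dimension $k$, and $\operatorname{tr}T|_{E^u}\ge\operatorname{tr}H_+$. Equality implies that $E^u$ is the positive eigenspace of $H$, that $DE^u=0$, and that $\Omega E^u\subset E^u$.*

*Proof.* If $Tx=i\beta x$ with $\beta$ real, then $(Hx)^*Tx$ is imaginary. Its real part is at least $|Hx|^2$, so $x=0$.

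Along nonzero solutions of $\dot x=Tx$, the form $x^\top Hx$ strictly increases. It tends to zero backward in time on $E^u$, and forward in time on the stable subspace. It is therefore positive definite on the first and negative definite on the second, so $\dim E^u=k$.

Choose a basis matrix $X$ of $E^u$ with $X^\top HX=I_k$. The restriction of $T$ has matrix $X^\top HTX$. Thus
$$\operatorname{tr}T|_{E^u}=\operatorname{tr}\big(X^\top H(I+D)HX\big)\ge\operatorname{tr}(X^\top H^2X).$$
In an orthonormal eigenbasis write $H=\operatorname{diag}(H_+,-H_-)$, and split $X$ into row blocks $X_+,X_-$. The square matrix $Y=H_+^{1/2}X_+$ satisfies $Y^\top Y=I+X_-^\top H_-X_-\succeq I$. Hence $YY^\top\succeq I$, and
$$\operatorname{tr}(X^\top H^2X)=\operatorname{tr}(H_+YY^\top)+\operatorname{tr}(X_-^\top H_-^2X_-)\ge\operatorname{tr}H_+.$$
Equality forces $X_-=0$ and $DHX=0$. Invariance under $T$ then gives invariance under $\Omega$. ∎

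The next statement is the volume lemma (Bowen & Ruelle, 1975; Bowen, 1975, Chapter 4) for a hyperbolic fixed point of a $C^2$ diffeomorphism.

**Lemma A.2 (One Equilibrium).** *For $z\in\mathcal Z$ and every sufficiently small $\delta$, uniformly in $N\ge0$,*
$$\operatorname{Leb}\{x: f^k(x)\in B(z,\delta)\text{ for }0\le k\le N\}\asymp e^{-\chi(z)N}.$$

**Lemma A.3 (Itineraries).** *Let $Q$ be compact and contain no sink. For every sufficiently small $\delta$ there are $\varepsilon,C_0>0$ with the following property. Suppose $x_0,\dots,x_N\in Q$ and $|x_{k+1}-f(x_k)|\le\varepsilon$. Then there are integer intervals $I_1<\dots<I_j$, covering all but $C_0$ indices, and distinct $z_1,\dots,z_j\in\mathcal Z$, such that $x_k\in B(z_i,\delta)$ for $k\in I_i$. For a true orbit of $f$, the $z_i$ lie on one chain.*

*Proof.* For $r>0$, let $\beta(r)>0$ be a lower bound for $\Phi\circ f-\Phi$ on $Q\setminus\mathcal Z^r$. Choose $r<\delta$, and then $\varepsilon$, so small that:

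1. a step from outside $\mathcal Z^r$ raises $\Phi$ by at least $\beta(r)/2$, and a step from outside $\mathcal Z^\delta$ raises it by at least $\beta(\delta)/2$;
2. if $x_k\in B(z,r)$, then $\Phi(x_k)$ and $\Phi(x_{k+1})$ are within $\beta(\delta)/8$ of $\Phi(z)$;
3. no step joins two different balls $B(z,\delta)$.

By (1), runs of indices outside $\mathcal Z^r$ have bounded length. Consider successive visits to $\mathcal Z^r$, near $z$ and $z'$. If all points in between lie in $\mathcal Z^\delta$, then $z=z'$ and they all lie in $B(z,\delta)$. In that case we merge the visits into one interval. Otherwise $\Phi(z')\ge\Phi(z)+\beta(\delta)/4$. The resulting intervals have distinct centers, and at most $|\mathcal Z|+1$ runs remain uncovered.

For the last claim, let $z\ne z'$, and suppose that for arbitrarily small $\delta$ some orbit travels from $B(z,\delta)$ to $B(z',\delta)$. The first exit points from a fixed small ball around $z$ have a limit point $a$. Its backward orbit stays in the closed ball, so it tends to $z$. Let $z''$ be its forward limit.

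The remaining travel times tend to infinity, since $a$ cannot reach $z'$ in finite time. Hence the orbits pass arbitrarily close to $z''$ before they end. If $z''\neq z'$, repeat the argument from $z''$. Because $\Phi$ increases, this stops and produces a chain from $z$ to $z'$. There are finitely many pairs $(z,z')$, so one threshold for $\delta$ works for all of them. ∎

**Lemma A.4 (Stability of Orbit Volumes).** *Let $Q$ be compact. Suppose that, along every two-sided orbit of $f$ in $Q$, the stable and unstable manifolds of its limits meet transversally. For all $K,\delta>0$ there is $\varepsilon>0$, independent of $N$, with the following property. If the $C^2$ maps $f_k$ satisfy*
$$\sup_k\|\nabla^2f_k\|_\infty\le K,\qquad\sum_k\|f_k-f\|_{C^1}\le\varepsilon,$$
*then for all Borel sets $S_k\subset Q$,*
$$\operatorname{vol}_f(S)\le2\operatorname{vol}_{\mathbf f}(S^\delta),\qquad \operatorname{vol}_{\mathbf f}(S)\le2\operatorname{vol}_f(S^\delta).$$

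*Proof.* **Step 1: an adjoint estimate.** For $\delta_0>0$, let $\mathcal O$ be the open set of sequences $x=(x_0,\dots,x_N)$ with $x_k\in Q^{\delta_0}$ and $|x_{k+1}-f(x_k)|<\delta_0$. Given $x\in\mathcal O$ and matrices $T_k$ within $\delta_0$ of $\nabla f(x_k)$, define
$$(Aa)_k=a_{k+1}-T_ka_k\qquad(0\le k<N).$$
Then $(A^\top\psi)_k=\psi_{k-1}-T_k^\top\psi_k$ for $0\le k\le N$, with $\psi_{-1}=\psi_N=0$. We claim that there are $\delta_0,c>0$, independent of $N$, such that
$$\|A^\top\psi\|_\infty\ge c\|\psi\|_\infty. \tag{5}$$

Otherwise, take counterexamples with $\delta_0\to0$, $\|\psi\|_\infty=1$ and $\|A^\top\psi\|_\infty\to0$. Shift the indices so that $|\psi_0|=1$, and pass to a coordinatewise limit. We obtain an orbit of $f$ in $Q$, indexed by an interval of integers, and a bounded nonzero solution of
$$\psi_{k-1}=\nabla f(x_k)^\top\psi_k.$$
If the interval has an endpoint, the boundary condition and the invertibility of $\nabla f$ force $\psi=0$.

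If the orbit is two-sided, then $\langle\psi_{k-1},\nabla f^k(x_0)a\rangle$ is independent of $k$. It tends to zero as $k\to\infty$ for $a$ tangent to the stable manifold, and as $k\to-\infty$ for $a$ tangent to the unstable manifold. These vectors span the space, so again $\psi=0$. This proves (5).

**Step 2: a bounded right inverse.** Fix $k$, choose $\beta>0$ with $e^\beta-1\le c/2$, and apply (5) to the sequence $e^{-\beta|j-k|}\psi_j$. The error caused by the weights can be absorbed, which gives
$$|\psi_k|\le\frac2c\max_je^{-\beta|j-k|}\,|(A^\top\psi)_j|.$$
Squaring and summing over $k$ shows that $c'I\preceq AA^\top\preceq C'I$. In the expansion
$$(AA^\top)^{-1}=\frac1{C'}\sum_{n\ge0}\Big(I-\frac{AA^\top}{C'}\Big)^n,$$
the $n$th power has norm at most $(1-c'/C')^n$ and block bandwidth at most $n$. The blocks of the inverse therefore decay exponentially away from the diagonal. So $(AA^\top)^{-1}$ and $A^+=A^\top(AA^\top)^{-1}$ are bounded on $\ell^1$ and on $\ell^2$, uniformly in $N$.

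**Step 3: the deformation.** Put $g_k=f_k-f$ and $g(x)=(g_k(x_k))_{k<N}$. For $\theta\in[0,1]$ define
$$F^\theta(x)_k=x_{k+1}-f(x_k)-\theta g_k(x_k).$$
If $\varepsilon<\delta_0$, Steps 1 and 2 apply to $A=\nabla F^\theta(x)$ on $\mathcal O$. Define the $C^1$ vector field $V=A^\top\psi$, where $\psi=(AA^\top)^{-1}g$. Then
$$AV=g,\qquad\|\psi\|_1+\|V\|_1\le C\varepsilon.$$
The flow $dx/d\theta=V$ conserves $F^\theta(x)$. For small $\varepsilon$, a flow line starting at an orbit of $f$ in $Q$ stays in a compact subset of $\mathcal O$ and moves each coordinate by less than $\delta$. At $\theta=1$ it is an orbit of $\mathbf f$.

**Step 4: the Jacobian.** Let $\partial$ denote differentiation in one coordinate of $x_j$, where $j<N$. There is no dependence on $x_N$. Differentiating $V=A^\top\psi$ and $AV=g$ gives
$$\partial V=A^+\big(\partial g-(\partial A)V\big)+(I-A^+A)(\partial A)^\top\psi.$$
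The only nonzero block of $\partial A$ is in position $(j,j)$, and it is bounded. Hence
$$\|\partial V\|_2\le C\big(\|g_j\|_{C^1}+|V_j|+|\psi_j|\big).$$
Summing over all coordinates gives $|\operatorname{div}V|\le C\varepsilon$. By Liouville's formula, the time-one map of $V$ has Jacobian in $[1/2,2]$ for small $\varepsilon$.

The change of variables $x\mapsto(x_0,F^\theta(x))$ is triangular with determinant one. In these variables the time-one map has the form $(x_0,e)\mapsto(\Psi(x_0,e),e)$. Thus $\Psi(\cdot,0)$ is injective and has Jacobian in $[1/2,2]$. It sends the initial points counted by $\operatorname{vol}_f(S)$ to points counted by $\operatorname{vol}_{\mathbf f}(S^\delta)$. This proves the first inequality. Running $\theta$ from $1$ to $0$ proves the second. ∎

**Lemma A.5 (Cutting and Gluing).** *Let $Q$ be as in Lemma A.4, and fix $\delta>0$ and an integer $j$. There are $C,\varepsilon>0$ such that the following holds for all $N$, all Borel sets $S_k\subset Q$, and every partition of $\{0,\dots,N\}$ into at most $j$ intervals $I$, called blocks.*

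1. $\operatorname{vol}_f(S)\le C\prod_I\operatorname{vol}_f(S^\delta|_I)$.
2. *Suppose $|x'-f(x)|\le\varepsilon$ whenever $x\in S_k$, $x'\in S_{k+1}$, and $k,k+1$ lie in different blocks. Then $\prod_I\operatorname{vol}_f(S|_I)\le C\operatorname{vol}_f(S^\delta)$.*

*Proof.* Let $\mathbf f^e$ use the map $f+e_i$ at the $i$th passage between blocks, where $e_i$ is a constant vector, and $f$ at all other steps. The change of variables from $(x_0,e)$ to the first points of the blocks is a triangular bijection with determinant one. Therefore, for arbitrary Borel sets,
$$\prod_I\operatorname{vol}_f(S|_I)=\int\operatorname{vol}_{\mathbf f^e}(S)\,de. \tag{6}$$
Choose $\varepsilon$ so that Lemma A.4 applies whenever all $|e_i|\le\varepsilon$. For part 1, integrate $\operatorname{vol}_f(S)\le2\operatorname{vol}_{\mathbf f^e}(S^\delta)$ over these $e$, and use (6) for $S^\delta$. For part 2, only these $e$ contribute to (6), and each satisfies $\operatorname{vol}_{\mathbf f^e}(S)\le2\operatorname{vol}_f(S^\delta)$. ∎

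**Lemma A.6 (Achieving Transversality).** *Under Assumption 4.2, a sampler can be made transversal by an arbitrarily $C^1$-small smooth change of $\Omega$, compactly supported away from the critical points.*

*Proof.* We follow the argument of Smale (1961), treating the critical values $c_1<c_2<\cdots$ in increasing order. For $j\ge2$, choose $c_{j-1}<a<b<c_j$. The level set $\mathcal L=\{\Phi=b\}$ is compact. The flow of $w/(w\cdot\nabla\Phi)$ identifies $\{a\le\Phi\le b\}$ with $\mathcal L\times[a,b]$.

Let $X$ be a vector field on $\mathcal L$, and let $\beta$ be a bump function on $(a,b)$ with integral one. Adding $\tilde X=(w\cdot\nabla\Phi)\beta(\Phi)X$ to $w$ composes the passage map across the slab with the time-one map of $X$.

Take $X=\sum_i\theta_iX_i$, where finitely many fields $X_i$ span every tangent space of $\mathcal L$. By the parametric transversality theorem, almost every small $\theta$ makes all unstable manifolds arriving from below transverse to the stable manifolds of the equilibria at level $c_j$. Later changes occur above $c_j$ and do not affect these intersections.

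Finally, $\tilde X\perp\nabla\Phi$. So $\tilde X=\Omega'\nabla\Phi$ for the antisymmetric field
$$\Omega'=\frac{\tilde X\,\nabla\Phi^\top-\nabla\Phi\,\tilde X^\top}{|\nabla\Phi|^2}.\qquad∎$$

## B Proofs

### B.1 Proof of Proposition 2.1

Put $\tilde F=F_u-(I+D)v$. Since $\partial_up_s=-\operatorname{div}(p_sv_u^*)$, the Fokker–Planck equation is equivalent to $\operatorname{div}\big(p_s\tilde F(\cdot,v_u^*)\big)=0$. For the stated form of $F_u$, we have $p_s\tilde F=s^2\operatorname{div}(p_s\Omega_u)$, which is divergence free by antisymmetry.

Conversely, the equation reads
$$s^{-2}v\cdot\tilde F+\operatorname{div}_y\tilde F+\operatorname{tr}\big(\nabla_v\tilde F\;\nabla v^*_u\big)=0.$$
At a fixed $(y,s)$, any finitely supported law is the posterior of some $\nu$. Moreover, $v_u^*$ is the posterior mean minus $y$, and $\nabla v_u^*=s^{-2}\operatorname{Cov}-I$. So $v$ and the symmetric matrix $\nabla v_u^*\succ-I$ can be chosen freely. It follows that $\nabla_v\tilde F$ is antisymmetric.

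The tensor $\partial_{v_j}\partial_{v_k}\tilde F_i$ is then antisymmetric in $(i,j)$ and symmetric in $(j,k)$, so it vanishes. Thus $\tilde F=\Omega_u(y)v+b_u(y)$. Comparing the terms linear in $v$ gives $b_u=s^2\operatorname{div}\Omega_u$. ∎

### B.2 Proof of Theorem 4.3

Assume transversality until the last paragraph. We first prove two estimates for $N$ steps of $f$. For compact $Q$ containing no sink, for small $\delta$, and for large $N$,
$$\operatorname{vol}_f(Q,\dots,Q)\le CE(N), \tag{7}$$
$$\operatorname{vol}_f(B,\dots,B,\mathcal Z^{2\delta})\ge cE(N). \tag{8}$$
After enlarging $C$, (7) holds for all $N\ge0$.

**Step 1: proof of (7).** Classify orbits by the itineraries of Lemma A.3. Use the stays $I_i$ and the gaps as blocks. By Lemmas A.5(1) and A.2, an itinerary with durations $t_i=|I_i|$ has volume at most $C\exp(-\sum_i\chi(z_i)t_i)$.

There are boundedly many choices for the centers and the gap lengths. For each choice, $\sum_it_i=N+O(1)$ is fixed, and the total volume is at most
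$$Ce^{-\gamma N}\sum_{(t_i)}\exp\Big(-\sum_i(\chi(z_i)-\gamma)t_i\Big).$$
The sums over durations at non-minimizers converge. At most $q$ centers are minimizers, so their durations can be chosen in $O((1+N)^{q-1})$ ways. This proves (7).

**Step 2: proof of (8).** Take a chain $z_1,\dots,z_j$ with $q$ minimizers, and a small radius $r\le\delta$. We form a sequence of sets from alternating blocks.

- A *stay* consists of $t_i\ge1$ copies of $B(z_i,r)$.
- A *transit* is a block $(B(z_i,r),B,\dots,B,B(z_{i+1},r))$. We fix its length so that a piece of the connecting orbit realizes it. By continuity, its volume is positive.

For small $r$, Lemma A.5(2) applies with $Q=B$, because adjacent blocks end and begin in the same $r$-ball around a fixed point. Take $t_i=1$ at non-minimizers, and let the total length be $N+1$. Lemma A.2 then gives $\operatorname{vol}_f(S^\delta)\ge ce^{-\gamma N}$. All the orbits counted here start in $B$, stay in $B$, and end in $\mathcal Z^{2\delta}$.

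Let the integer $C_2$ exceed the total length of the transits and the non-minimizing stays. Restrict the durations at the first $q-1$ minimizers to multiples of $C_2$. At least $cN^{q-1}$ choices remain.

Given two different choices, consider the first minimizer where they differ. When the shorter itinerary begins its stay at the next minimizer, the longer one has not yet left. So the corresponding sets of initial points are disjoint, and summing their volumes proves (8).

**Step 3: the random maps.** Write (1) as
$$dY=(w+r_u)(Y)\,du+\Sigma_u\,dW,\qquad \|r_u\|_{C^1}+\|\Sigma_u\|\le Ce^{-\alpha u},\quad\|r_u\|_{C^2}\le C. \tag{9}$$
From now on we use only (9) and the fact that $Y_0$ has a positive continuous density bounded by $Ce^{-c|y|^2}$.

Let $f_k$ be the solution map from time $k$ to time $k+1$, and put $\zeta_k=\sup_{t\le1}\big|\int_k^{k+t}\Sigma_u\,dW_u\big|$. Subtracting the noise integral turns (9) into a random ODE, so $f_k$ is a $C^2$ diffeomorphism. Grönwall's inequality for this ODE and its variational equations gives
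$$\|f_k-f\|_{C^1}\le C(e^{-\alpha k}+\zeta_k),\qquad\|\nabla^2f_k\|_\infty+\|\log\det\nabla f_k\|_\infty\le C, \tag{10}$$
with deterministic $C$. The same holds for a fractional step, with $\phi_t$ in place of $f$. The Gaussian maximal inequality gives $\mathbb P(\zeta_k>t)\le C\exp(-ce^{2\alpha k}t^2)$.

Fix a large integer $k_0$. Let $\tau_W$ be the least integer $j\ge k_0$ such that
$$\sup_k\zeta_k\le j\qquad\text{and}\qquad\zeta_k\le e^{-\alpha k/2}\ \text{ for all }k\ge j.$$
Then $\mathbb P(\tau_W\ge j)\le Ce^{-cj^2}$. If $k_0$ is large enough, $\mathbb P(\tau_W=k_0)\ge1/2$, and both (4) and Lemma A.4 apply to the maps $f_k$ with $k\ge\tau_W$. Put $N=\lfloor U\rfloor$.

**Step 4: the upper bound.** Let $\tau=\max(\tau_W,\lceil|Y_0|\rceil)$. On $\{\tau=j\}$, each step satisfies $|f_k(x)|\le\max(|x|,R)+Cj$, so $|Y_j|\le Cj^2$. By (4), there is an integer $C_1\ge1$ such that $Y_k\in B$ for all $k\ge C_1j$. If also $Y_U\notin G$, then $Y_k\in Q_0$ for $C_1j\le k\le N$.

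Condition on the noise. The law of $Y_0$ restricted to $\{\tau=j\}$ has density at most $C(\mathbf 1_{\{\tau_W=j\}}+e^{-cj^2})$. By (10), evolving to time $C_1j$ multiplies this bound by at most $e^{Cj}$. Apply Lemma A.4, then (7) with $Q=\overline{Q_0^\delta}$, and average over the noise. For $C_1j\le N$ this gives
$$\mathbb P(Y_U\notin G,\ \tau=j)\le Ce^{Cj-cj^2}E(N-C_1j)\le Ce^{C'j-cj^2}E(N).$$
Summing over $j$ and adding $\mathbb P(C_1\tau>N)\le Ce^{-cN^2}$ yields $P(\sigma)\le CE(U)$.

**Step 5: the lower bound.** Condition on a noise path with $\tau_W=k_0$. By (10), the inverse of $f_{k_0-1}\circ\cdots\circ f_0$ maps the neighborhood $B^1$ into a fixed ball and has Jacobian bounded below. So $Y_{k_0}$ has conditional density at least $c$ on $B^1$.

Lemma A.4 and (8) now show that $Y_N\in\mathcal Z^{3\delta}$ with conditional probability at least $cE(N-k_0)$. If $\delta$ is small and $k_0$ is large, the last fractional step keeps these trajectories outside $G$. Thus $P(\sigma)\ge cE(U)$ for large $U$. For bounded $U$, the same density estimate gives $P(\sigma)\ge c$.

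Finally, drop transversality and let $z$ minimize $\chi$. The only two-sided orbit in a small closed ball around $z$ is $z$ itself. Lemma A.4 therefore applies to that ball. Step 5, with Lemma A.2 in place of (8), gives $P(\sigma)\ge c\sigma^\gamma$. ∎

### B.3 Proofs of Corollary 4.4 and Theorem 4.5

Suppose $|\eta|\le\bar\eta$, and change time to $t=\int_0^u(1+\eta^2)$. The sampler becomes
$$dY=(\nabla\Phi+m_s-m_0)(Y)\,dt+s\sqrt{2\eta^2/(1+\eta^2)}\,dW_t,\qquad s\le e^{-t/(1+\bar\eta^2)}.$$
This has the form (9) with $w=\nabla\Phi$, with constants that depend on $\eta$ only through $\bar\eta$. The corollary follows from Appendix B.2.

Theorem 4.5 is Lemma A.1 applied to $\nabla w(z)=(I+D+\Omega(z))H_z$. ∎

### B.4 Proof of Theorem 5.1

The bound for DDPM is the first claim of Theorem 4.3. For (3), we work in $\mathbb R^{2d}$ with landscape $\Phi(y)-|\xi|^2/2$ and valid set $G\times\mathbb R^d$. The notation of Appendix A now refers to this system.

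**Step 1: expansion and compression.** At $(z,0)$, an eigenvalue $\lambda$ of $H_z$ contributes the block
$$\begin{pmatrix}\lambda&\omega\\ \omega\lambda&-1\end{pmatrix},\qquad\text{whose eigenvalues solve}\quad(x-\lambda)(x+1)=\omega^2\lambda. \tag{11}$$
If $\lambda<0$, both roots have negative real part. If $\lambda>0$, there is exactly one positive root, and it satisfies $(x+1)^2\ge\omega^2\lambda$.

Let $\lambda_*$ be the smallest positive eigenvalue among all the $H_z$. Every unstable eigenvalue is then at least $\beta=\omega\sqrt{\lambda_*}-1$. We assume $\beta>2$.

Let $f_k$ be the unit-time maps of the sampler, possibly with the two changes in the statement. The divergence of its velocity is $\operatorname{div}(m_s+e_s)-2d$, which does not involve $\omega$. For small $h$, each Euler step is a diffeomorphism, and $\det(I+hT)\ge\exp(h\operatorname{tr}T-Ch^2)$ for bounded $T$. So for small $\varepsilon$,
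$$\det\nabla f_k\ge e^{-\Lambda},\qquad\Lambda=2+2d+d\sup_s\|m_s\|_{C^1}.$$
The state at time $k$ thus has density at most $Ce^{\Lambda k}$, and $\Lambda$ is independent of $\omega$.

By Grönwall's inequality, there is $k_0$ such that, for $k\ge k_0$,
$$|f_k(x)-f(x)|\le C\varepsilon(1+|x|),\qquad\sup_B|\nabla f_k-\nabla f|\le C\varepsilon.$$

**Step 2: long stays have small volume.** At an equilibrium $(z,0)$ with $z\in\mathcal Z$, choose norms in which $\nabla f$ expands the unstable subspace $E^u$ by at least $e^\beta$ and does not expand the stable subspace. Use the maximum of the two norms. Every sufficiently close matrix preserves the cone $\{|a^s|\le|a^u|\}$ and expands its vectors by at least $e^{\beta-1}$.

Choose $\delta$, and then $\varepsilon$, so that this applies to the average of $\nabla f_k$ over any segment in the $\delta$-ball, for $k\ge k_0$. Consider the points that stay in this ball for $t$ consecutive indices, starting at a given time $k\ge k_0$. They meet each translate of $E^u$ in a set of diameter at most $Ce^{-(\beta-1)t}$. By Fubini's theorem, their volume is at most $Ce^{-(\beta-1)t}$.

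**Step 3: conclusion.** Decrease $\varepsilon$ so that (4) and Lemma A.3 apply. Let $N=\lfloor U\rfloor$ be large. Outside an event of probability $Ce^{-cN^2}$, the initial state has norm at most $N$. By (4), a hallucinating trajectory then lies in $Q_0$ from time $C\log N$ to time $N$.

By Lemma A.3, it stays in one $\delta$-ball for at least $(N-C\log N)/|\mathcal Z|$ consecutive indices. A union bound over the ball and the starting time gives
$$P(\sigma)\le Ce^{-cN^2}+CN\exp\Big(\Lambda N-\frac{\beta-1}{|\mathcal Z|}(N-C\log N)\Big).$$
This is $O(\sigma^\Gamma)$ whenever $\omega\sqrt{\lambda_*}>2+|\mathcal Z|(\Lambda+\Gamma)$. ∎

### B.5 Proof of Theorem 5.2

Let $D=0$. At a local minimum $z$, Lemma A.1 shows that the unstable subspace is all of $\mathbb R^d$. Hence
$$\chi(z)=\operatorname{tr}\big((I+\Omega(z))H_z\big)=\Delta\Phi(z).$$
So $\gamma\le\gamma_{\det}$, and Theorem 4.3 gives the lower bound.

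At any other $z\in\mathcal Z$, choose unit eigenvectors $e_+,e_-$ of $H_z$ with eigenvalues $\lambda>0$ and $-\lambda'<0$. Set $\Omega(z)=\omega(e_+e_-^\top-e_-e_+^\top)$. On the plane spanned by $e_\pm$, the eigenvalues of $\nabla w(z)$ solve
$$(x-\lambda)(x+\lambda')=\omega^2\lambda\lambda'.$$
For large $\omega$, $\chi(z)$ therefore exceeds $\gamma_{\det}$ in case 1, or $\Gamma$ in case 2.

Extend these values to a smooth compactly supported field $\Omega$. Apply Lemma A.6, which leaves the values unchanged, and then Theorem 4.3. This proves case 2.

In case 1, all minimizers of $\chi$ are local minima of $\Phi$. No nonconstant orbit ends at a local minimum, so $q=1$, and $P(\sigma)\asymp\sigma^{\gamma_{\det}}$. ∎

### B.6 Proof of Proposition 5.3

Put $a=1+\eta^2$ and $M=aI+\Omega$, so that $|e^{-tM}x|=e^{-at}|x|$. For a tolerance $\rho\le r$, define
$$u_1=U-a^{-1}\log(r/\rho).$$
Let $Z_u=\sqrt2\,\eta\int_0^ue^{-(u-t)M}e^{-t}dW_t$. The process $e^uZ_u$ is an Ornstein–Uhlenbeck process with covariance at most $I$. Outside an event of probability $CUe^{-cU^2}$, we therefore have $|Z_u|\le Ue^{-u}$ on $[0,U]$. If $\eta=0$, then $Z=0$ and there is no exceptional event.

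While the trajectory remains in $B(\mu_i,3r)$, variation of constants gives
$$\big|Y_u-\mu_i-e^{-(u-t)M}(Y_t-\mu_i)\big|\le C(1+\eta^2 U)e^{-u}\qquad(t\le u).$$
The right side is at most $r/2$ for $u\ge u_1$, and at most $\rho/2$ at $u=U$. This holds when $\rho=\sigma^\theta$ and $\sigma$ is small. It also holds when $\eta=0$, $\rho=L\sigma$ and $L\ge L_0$.

Consequently, a trajectory within distance $2r$ of $\mu_i$ at some time $t\ge u_1$ stays in $B(\mu_i,3r)$ until time $U$. Since $e^{-a(U-u_1)}=\rho/r$, there are two conclusions.

- If $\operatorname{dist}(Y_{u_1})\le r/2$, then $\operatorname{dist}(Y_U)\le\rho$.
- If $\operatorname{dist}(Y_{u_1})>2r$, then either the trajectory never reaches distance $2r$, or it does so after $u_1$ and ends at distance at least $2\rho-\rho/2$. In both cases $\operatorname{dist}(Y_U)>\rho$.

By Theorem 4.3 at time $u_1$, both $\{\operatorname{dist}(Y_{u_1})>r/2\}$ and $\{\operatorname{dist}(Y_{u_1})>2r\}$ have probability comparable to $E(u_1)$. The exceptional event is negligible. It remains to note that $u_1=(1-\theta/a)U+O(1)$ in the first case and $u_1=\log(L/r)$ in the second.

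For (3), apply the first conclusion in $\mathbb R^{2d}$. The proof of Theorem 5.1 works for any valid set containing neighborhoods of the sinks, so it bounds the probability by $Ce^{-\Gamma u_1}$. ∎

### B.7 Proof of the Claims in Section 6

The score acts on each coordinate separately. In one dimension, $m_s^*$ differs from the nearest-mode map by at most $Ce^{-\ell t/s^2}$, where $t$ is the distance to the nearest midpoint between adjacent modes. The difference is thus $O(s^2)$ in $L^1(\mathbb R)$. Convolution with $\kappa$ gives $\|m_s-m_0\|_{C^2}=O(s^2)$. This verifies Assumption 4.1. Since $m_0$ equals each mode on a neighborhood of that mode, it also verifies the accuracy condition of Proposition 5.3.

At displacement $x\in[-\ell/2,\ell/2]$ from a midpoint, the limiting field is $\ell\int_0^x\kappa-x$. This function is odd. On $[0,\ell/2]$ it is concave, vanishes at both ends, and has initial slope $\lambda>0$. Beyond the extreme modes, the field is linear with slope $-1$. Its only zeros are therefore the midpoints, with slope $\lambda$, and the modes, with slope $-1$. This verifies Assumption 4.2.

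DDIM and DDPM have product limiting flows, so they are transversal. For DDIM, $\chi$ equals $\lambda$ times the number of midpoint coordinates. This number strictly decreases along connecting orbits. Hence $\gamma_0=\lambda$, $q=1$ and $\gamma_{\det}=d\lambda$. Theorems 4.3, 5.1 and 5.2 give every row except the fifth.

For the fifth row, let $d=2$ and $w=(I+\omega J)\nabla\Phi$. At a saddle, the eigenvalues solve the equation in (11). The positive root exceeds $2\lambda$ exactly when $\omega^2>2\lambda+1$. The minimizers of $\chi$ are then the cell centers, so $\gamma=2\lambda$ and $q=1$.

In the plane, transversality means that no orbit joins two saddles. We use the standard argument for rotated vector fields (Duff, 1953). At such a connection, the derivative in $\omega$ of the distance between the two separatrices is a nonzero multiple of the Melnikov integral
$$\int_{\mathbb R}e^{-\int_0^t\operatorname{div}w}\,\det(w,\partial_\omega w)\,dt.$$
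Here $\det(w,\partial_\omega w)=-|\nabla\Phi|^2$, so the integral is nonzero. For each pair of separatrices, the values of $\omega$ that give a connection with bounded transit time between the saddle neighborhoods are therefore isolated. Only countably many values of $\omega$ are excluded, and Theorem 4.3 applies to the rest. ∎
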